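\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\id}{\mathbbm{1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ust}{^{\star}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\vN}{\mathbf{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Contextual Bandits with Side-Observations:\\ The Second-Order Term of the Optimal Regret}
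\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear bandits on a social network, where a recommendation to one user also reveals how her neighbors would have responded. The optimal instance-dependent regret is known to be $c\log T+o(\log T)$, where $c$ is the value of a convex program. We determine the next term. On every instance with unique optimal arms, the optimal regret is
\[
c\log T+\kappa\sqrt{\log T}+o\big(\sqrt{\log T}\big),
\]
where $\kappa$ is an explicit Gaussian width of the set of dual solutions of the program. The lower bound holds for every algorithm whose regret is polynomial in $\log T$ and the inverse gap, and one such algorithm attains it on all these instances. Outside a set of instances of Lebesgue measure zero, $\kappa=0$ and both bounds sharpen to $c\log T\pm O(\log\log T)$. A network with one user is an ordinary finite-armed linear bandit. To our knowledge the results are new there too: the existing bounds have remainders of larger order than $\sqrt{\log T}$, and no matching lower bound.
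\end{abstract}

\section{Introduction}
A recommendation service that runs on a social network can learn about several users from one offer. The user who receives the offer responds, and her friends can be asked how they would have responded. \citet{singh} model this by placing a linear bandit with its own unknown coefficient vector at each node of a graph $\cG$. An arm played at a node yields a reward there, and a side-observation at each neighbor. Their main theorem gives an algorithm with regret $c\log T+o(\log T)$, where $c$ is the best constant that a consistent algorithm can have.

Since $\log T$ grows slowly, the term $o(\log T)$ deserves attention. It contains the price of not knowing the instance. An algorithm with $O(\log T)$ exploratory samples knows the gaps only to within $1/\sqrt{\log T}$. The number of times that it should play each arm is therefore uncertain by about $\sqrt{\log T}$, and a safety margin of this size adds at least as much to the regret.

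We show that this loss can almost always be avoided, and we compute it exactly when it cannot. An algorithm has to collect $\log T$ units of evidence against each of several alternative instances, and the evidence fluctuates on the scale $\sqrt{\log T}$. If each kind of evidence has a unique price, an algorithm that keeps revising its plan saves as much on a favorable fluctuation as it pays for an unfavorable one. If the prices are not unique, the cost of a fluctuation is its maximum over all price vectors, and this can have a positive mean. The second case occurs, for example, when friends have identical tastes.

\subsection{Related Work}
We first discuss asymptotically optimal bandit algorithms, and then the known second-order results.

\emph{Linear and Structured Bandits}: The constant $c$ goes back to \citet{lai} and \citet{graves}. It is attained for linear bandits by \citet{end}, and in other structured models by \citet{combes}, \citet{hao}, \citet{degenne} and \citet{dong}. Several works control the remainder. The bound of \citet{tirinzoni} has a remainder of order $(\log T)^{3/4}(\log\log T)^{1/2}$. The analysis of information-directed sampling by \citet{kirschner} carries a term of order $\sqrt{\log T}\log\log T$. \citet{wagenmaker} bound the lower-order terms through the complexity of learning the optimal allocation. These works do not identify a second-order term. They have finite-time aims that we do not pursue; our improvement concerns the dependence on $T$.

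\emph{Learning with Side-Observations}: Feedback graphs were introduced by \citet{mannor}, and studied in the stochastic setting by \citet{caron}, \citet{bucca} and \citet{atsidakou}, among others. The linear model used here is that of \citet{singh}. Their success phase plans once, and its analysis loses a term of order $(\log T)^{3/4}(\log\log T)^{1/2}$.

\emph{Second-Order Asymptotics}: For bandits without structure, terms of order $\log\log T$ appear in the upper bound of \citet{honda} and the lower bound of \citet{gms}. The class of algorithms in our lower bound is modeled on the latter work. In sequential testing of finitely many hypotheses, equally close alternatives are known to produce a square-root term whose coefficient is an expected Gaussian maximum \citep{dragalin,liusong}. This is the closest precedent for $\kappa$, but the learner there does not choose what to observe. Second-order questions with a choice of experiments and finitely many hypotheses are studied by \citet{keener} and \citet{lalley}; see also the recent preprint \citep{beyond}. In our problem the parameter ranges over a continuum, so the costs and the closest alternatives must themselves be learned.

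\emph{Borrowed Ideas}: The division into warm-up, success and recovery phases is from \citet{end}. \citet{dong} use a test followed by a fallback algorithm. Re-solving a program on a shrinking schedule, with thresholding, is a technique from revenue management \citep{jasin,bumpensanti}.

\subsection{Our Contributions}
\begin{enumerate}
\item We define a constant $\kappa\ge0$ and prove the lower bounds $c\log T+(\kappa-o(1))\sqrt{\log T}$ and $c\log T-O(\log\log T)$ for all \emph{regular} algorithms (Theorem~\ref{th:lower}). Neither the primal nor the dual solution of the program is assumed to be unique.
\item We give a regular algorithm that matches the first bound on every instance with unique optimal arms, and the second on almost every instance (Theorems~\ref{th:stop} and~\ref{th:upper}). It solves $O(\log\log T)$ convex programs.
\item We show that $\kappa\le 2c\sqrt{\log|\cA|}$, where $\cA$ is the set of all arms, and that this is asymptotically tight on complete graphs. Thus the domination number of $\cG$ controls the first term of the regret, but not the second.
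\end{enumerate}

\section{Problem Setting}
Let $\cG$ be a known undirected graph on a set $\cV$ of $N$ users, and let $\cN_i$ consist of $i$ and its neighbors. The known set of contexts $\cU\subset\bR^d$ is finite, spans $\bR^d$, and has at least two elements. User $i$ has an unknown coefficient vector $\theta\ust_i\in\bR^d$. In each round $t=1,\dots,T$ the algorithm chooses $U_i(t)\in\cU$ for every $i$, and observes
\[
y_{(i,j)}(t)=\ip{U_i(t)}{\theta\ust_j}+\eta_{(i,j)}(t),\qquad i\in\cV,\ j\in\cN_i .
\]
The noises are independent standard Gaussians. The reward from user $i$ is $y_{(i,i)}(t)$. As in \citet{singh}, the algorithm may depend on $T$.

\textbf{Notation}: We stack the coefficients into $\theta\ust\in\bR^D$, where $D=Nd$. The set of arms is $\cA=\cV\times\cU$. For $a=(i,u)$, the vector $\phi_a\in\bR^D$ has $u$ in block $i$ and zeros elsewhere. Put
\[
M_{(i,u)}:=\sum_{j\in\cN_i}\phi_{(j,u)}\phi_{(j,u)}^{\top},\qquad M:=\sum_{a\in\cA}M_a\succ0 .
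\]
Let $N_a(t)$ count the plays of $a$ in the first $t$ rounds, and let
\[
G(t):=\sum_{a\in\cA}N_a(t)M_a,\qquad S(t):=\sum_{s\le t}\sum_{i\in\cV}\sum_{j\in\cN_i}\eta_{(i,j)}(s)\,\phi_{(j,U_i(s))}.
\]
The least-squares estimate $\hat\theta(t)$ has error $e(t):=\hat\theta(t)-\theta\ust=G(t)^{-1}S(t)$. Let $\cF_t$ be generated by the first $t$ rounds and the internal randomness of the algorithm. Given $\cF_{t-1}$, the increment $S(t)-S(t-1)$ is a centered Gaussian with covariance $G(t)-G(t-1)$.

The gap of $a=(i,u)$ is $\Delta_a(\theta):=\max_{u'\in\cU}\ip{u'-u}{\theta_i}$. We write $\Delta_{\min}(\theta)$ for the smallest positive gap and $\Delta_{\max}(\theta)$ for the largest. A \emph{profile} $\sigma$ consists of one arm $\sigma_i$ for each node. For an arm $b\notin\sigma$ at node $i$, let $x^\sigma_b:=\phi_{\sigma_i}-\phi_b$. Let $\Theta$ be the set of parameters with a unique optimal profile $\sigma(\theta)$. It is open, and its complement lies in finitely many hyperplanes. We omit the argument $\theta$ when it is $\theta\ust$. For $\theta\ust\in\Theta$ we write $\sigma\ust=\sigma(\theta\ust)$, $x_b=x_b^{\sigma\ust}$, $\cA^{(s)}=\cA\setminus\sigma\ust$, $\Delta=(\Delta_a)_{a\in\cA^{(s)}}$ and $\vN(t)=(N_a(t))_{a\in\cA^{(s)}}$.

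Throughout, $T\ge3$ and
\[
L:=\log T,\qquad \ell:=\lceil\log L\rceil .
\]
We write $\|x\|_H^2=x^\top Hx$, and $\one$ for the all-ones vector. Inequalities and maxima of vectors are coordinatewise. The letter $C$ is a positive constant that may change from line to line. It may depend on the instance and the algorithm, but not on $T$ or the sample path. The same convention applies to $O(\cdot)$ and $o(\cdot)$.

\textbf{Learning Algorithm and Regret}: Let $X(t):=\sum_a\Delta_aN_a(t)$. The regret is $R(T):=\bE X(T)$. We write $R_\theta(T)$ for the regret under another parameter $\theta$. An algorithm is \emph{consistent} if $R_\theta(T)=o(T^p)$ for all $\theta$ and all $p>0$.

\begin{definition}[Regular Algorithm]
An algorithm is regular if for every bounded set $\mathcal K\subset\bR^D$ there are $C,k>0$ such that $R_\theta(T)\le C\,(\log T/\Delta_{\min}(\theta))^k$ for all $T\ge3$ and all $\theta\in\mathcal K$ that have a positive gap.
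\end{definition}

The usual gap-dependent bounds, such as the one for UCB, have this form. Section~\ref{sec:ex} shows that consistency alone is too weak for a second-order lower bound.

\subsection{Preliminaries}
Fix $\theta\ust\in\Theta$. Optimal arms cost nothing, so the algorithm pays only for information about the subspace
\[
E:=\ker M_\star,\qquad M_\star:=\sum_{a\in\sigma\ust}M_a .
\]
Let $P$ and $P^\perp$ be the orthogonal projections onto $E$ and its complement. For an allocation $\alpha\in[0,\infty)^{\cA^{(s)}}$, let $H(\alpha):=\sum_a\alpha_aPM_aP$, regarded as an operator on $E$. For $b$ in $\cB:=\{b\in\cA^{(s)}:Px_b\ne0\}$, define
\begin{equation}\label{eq:I}
I_b(\alpha):=\inf\Big\{\tfrac12\|v\|^2_{H(\alpha)}:\ v\in E,\ \ip{x_b}{v}=\Delta_b\Big\}.
\end{equation}
This is an infimum of linear functions with nonnegative coefficients. It is therefore concave, upper semicontinuous, nondecreasing, positively homogeneous and superadditive. If $H(\alpha)\succ0$, the minimizer $v_b(\alpha)$ is unique, and
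\begin{equation}\label{eq:closed}
I_b(\alpha)=\frac{\Delta_b^2}{2\|Px_b\|^2_{H(\alpha)^{-1}}},\qquad
H(\alpha)v_b(\alpha)=\frac{2I_b(\alpha)}{\Delta_b}Px_b,\qquad
\frac{\partial I_b}{\partial\alpha_a}=\tfrac12\|v_b(\alpha)\|^2_{M_a}.
\end{equation}
Since $M\succ0$, we have $H(\one)\succ0$ and $I_b(\one)>0$. Consider the program
\[
OPT:\qquad c:=\min\{\ip{\Delta}{\alpha}:\ \alpha\ge0,\ I_b(\alpha)\ge1\ \ \forall b\in\cB\}.
\]
Its value is the constant of \citet{singh}. Their program also puts weights on the optimal arms; sending these free weights to infinity, and using $P\phi_b=-Px_b$, gives $OPT$.

Every feasible $\alpha$ has $H(\alpha)\succ0$. Indeed, a nonzero $v\in E$ is orthogonal to $\phi_a$ for $a\in\sigma\ust$, so $\ip{x_b}{v}\ne0$ for some $b\in\cB$. If $\|v\|_{H(\alpha)}=0$, then $I_b(\alpha)=0$. Equivalently,
\begin{equation}\label{eq:span}
M_\star+\sum_a\alpha_aM_a\succ0\quad\text{for every feasible }\alpha .
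\end{equation}
The set $\cO$ of solutions of $OPT$ is nonempty, compact and convex. Let $\alpha^\circ$ be its element of least Euclidean norm. For another $\theta\in\Theta$, the corresponding objects are $I_b(\alpha;\theta)$, $c(\theta)$ and $\alpha^\circ(\theta)$. If $\sigma(\theta)=\sigma\ust$, then
\begin{equation}\label{eq:scale}
I_b(\alpha;\theta)=\big(\Delta_b(\theta)/\Delta_b\big)^2I_b(\alpha).
\end{equation}

If $E=\{0\}$, then $c=0$, and we set $\kappa=0$. Otherwise fix $\alpha\ust\in\cO$, write $v_b:=v_b(\alpha\ust)$, and define the polytope of \emph{prices}
\[
\cQ:=\Big\{q\in[0,\infty)^{\cB}:\ \sum_bq_b=c,\quad \tfrac12\sum_bq_b\|v_b\|^2_{M_a}\le\Delta_a\ \ \forall a\in\cA^{(s)}\Big\}.
\]
Let $\cB_+$ be the set of $b$ such that $q_b>0$ for some $q\in\cQ$. Define also the finite convex function
\[
F(y):=\min\{\ip{\Delta}{\alpha}:\ \alpha\ge0,\ I_b(\alpha)\ge1+y_b\ \ \forall b\in\cB\},\qquad y\in\bR^{\cB}.
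\]

\begin{lemma}\label{lem:dual}
The set $\cQ$ is the subdifferential $\partial F(0)$, and in particular is nonempty. For all $b\in\cB_+$ and all $\alpha\in\cO$,
\begin{equation}\label{eq:inv}
I_b(\alpha)=1,\qquad v_b(\alpha)=v_b,\qquad H(\alpha)v_b=2Px_b/\Delta_b .
\end{equation}
\end{lemma}

\begin{definition}[Second-Order Constant]
Let $Z$ be a centered Gaussian vector in $E$ with covariance $H(\alpha\ust)$. Define
\[
h(z):=\max_{q\in\cQ}\sum_{b\in\cB_+}q_b\ip{v_b}{z},\qquad \kappa:=\bE\,h(Z).
\]
\end{definition}

By Lemma~\ref{lem:dual}, neither $h$ nor the covariances $v_b^\top H(\alpha\ust)v_{b'}$, $b,b'\in\cB_+$, depend on the choice of $\alpha\ust$. Hence $\kappa$ does not depend on it either. The function $h$ is convex, positively homogeneous and Lipschitz, and $h(z)=h(Pz)$. We have $\kappa\ge0$, with equality exactly when $\sum_bq_bv_b$ is the same for all $q\in\cQ$.

\begin{definition}[Generic Instance]
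A parameter $\theta\ust\in\Theta$ is generic if, on some neighborhood of $\theta\ust$, the map $\theta\mapsto\alpha^\circ(\theta)$ is twice continuously differentiable and $\alpha^\circ(\theta)$ has constant support.
\end{definition}

\begin{lemma}\label{lem:generic}
For every $\cG$ and $\cU$, the parameters that are not generic lie in a semialgebraic set of dimension less than $D$. In particular, they have Lebesgue measure zero.
\end{lemma}

These lemmas are proved in Appendices~\ref{app:lower} and~\ref{app:upper}.

\section{Lower Bounds}
The next theorem bounds the regret on each sample path before taking expectations. This lets the prices depend on the noise, which is the source of $\kappa$. The two auxiliary lemmas are in Appendix~\ref{app:lower}.

\begin{theorem}\label{th:lower}
For every regular algorithm and every $\theta\ust\in\Theta$,
\begin{align}
R(T)&\ge c\log T+\kappa\sqrt{\log T}-o\big(\sqrt{\log T}\big),\label{eq:lb1}\\
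R(T)&\ge c\log T-O(\log\log T).\label{eq:lb2}
\end{align}
\end{theorem}

\begin{proof}
We may assume that $E\ne\{0\}$. We may also restrict attention to horizons with $R(T)\le cL+\kappa\sqrt L$, since both bounds hold at all other horizons. Write $S=S(T)$ and $\vN=\vN(T)$. Then
\begin{equation}\label{eq:moments}
\bE\|\vN\|_1\le CL,\qquad \bE S=0,\qquad \bE\|PS\|^2=\bE\operatorname{trace}H(\vN)\le CL .
\end{equation}
Let $\rho:=1+1/L$. Apply Lemma~\ref{lem:change} to each $v_b$, $b\in\cB_+$. Outside an event of probability at most $C/L^2$,
\[
\tfrac{\rho^2}{2}\|v_b\|^2_{H(\vN)}\ge L-C\ell-\rho\ip{v_b}{S}\qquad\forall b\in\cB_+ .
\]
Every $q\in\cQ$ satisfies $X(T)\ge\frac12\sum_bq_b\|v_b\|^2_{H(\vN)}$ and $\sum_bq_b=c$. Multiply the last display by $q_b$, sum over $b$, and maximize over $q$. Outside the same event,
\[
\rho^2X(T)\ge c(L-C\ell)+\rho\,h(-S).
\]
On the exceptional event we use $X(T)\ge0$. By Cauchy--Schwarz and~\eqref{eq:moments}, that event contributes $O(L^{-1/2})$ to the expectation of the right side. Since also $\bE|h(-S)|\le C\sqrt L$, we obtain
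\[
R(T)\ge cL+\bE\,h(-S)-C\ell .
\]
Jensen's inequality gives $\bE\,h(-S)\ge h(0)=0$, which proves~\eqref{eq:lb2}.

By Lemma~\ref{lem:clt} and the symmetry of $Z$, the variable $h(-S)/\sqrt L$ converges in law to $h(Z)$. Its second moment is bounded by~\eqref{eq:moments}, so its mean tends to $\kappa$. This proves~\eqref{eq:lb1}.
\end{proof}

\section{Stopping Time based Algorithm}
We first give a stopping rule that makes any method of exploration regular. An \emph{exploration rule} starts by playing every arm at least once. After that it chooses arms in any manner, and at the end of any round it may \emph{submit} a profile or \emph{abort}. Set
\[
t_{\max}:=\lceil L^4\rceil,\qquad \beta:=\Big(1+\frac1L\Big)\Big(L+\frac D2\log(1+Lt_{\max})\Big)=L+O(\ell).
\]
A profile $\sigma$ submitted in round $t$ \emph{passes} if
\begin{equation}\label{eq:test}
\ip{x_b^\sigma}{\hat\theta(t)}>\sqrt{2\beta}\,\|x_b^\sigma\|_{G(t)^{-1}}\qquad\forall b\notin\sigma .
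\end{equation}

\begin{algorithm}[ht]
\caption{Stopping Time Based Algorithm}\label{alg:stop}
\begin{algorithmic}
\State \textbf{Input:} Arms $\cA$, graph $\cG$, horizon $T$, an exploration rule
\State // \emph{Exploratory Phase}
\State Follow the rule until the first round $\tau$ in which a profile passes, the rule aborts, or $\tau=t_{\max}$
\State // \emph{Exploitation Phase}
\State If a profile passed, play it in all remaining rounds
\State // \emph{Recovery Phase}
\State Otherwise run a fresh copy of UCB, with confidence parameter $1/T^2$, at each node, using only the rewards of that node
\end{algorithmic}
\end{algorithm}

Play is cut off at round $T$ in whichever phase it occurs. The following bound is proved in Appendix~\ref{app:stop}.

\begin{theorem}\label{th:stop}
For every exploration rule, every $\theta\ust\in\bR^D$ and every $T\ge3$, Algorithm~\ref{alg:stop} exploits a suboptimal profile with probability at most $1/T$, and
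\[
R(T)\le N\Delta_{\max}(t_{\max}+1)+\sum_{a:\Delta_a>0}\Big(3\Delta_a+\frac{16\log T}{\Delta_a}\Big).
\]
In particular, the algorithm is regular.
\end{theorem}

\section{Second-Order Optimal Algorithm}
We now specify the exploration rule. It maintains a candidate profile $\sigma$. To \emph{probe} an arm $a\notin\sigma$ is to spend one round playing $a$ at its node and $\sigma$ at all other nodes. Define
\[
m:=\lceil e^{\sqrt\ell}\rceil,\qquad r_1:=L/\ell^4,\qquad r_k:=2^{2-k}\sqrt L/\ell\quad(k\ge2),
\]
and let $J$ be the first $k\ge2$ with $r_k\le\ell$.

\emph{Warm-up Phase}: We can afford only $O(\ell)$ rounds of uniform exploration. These are used to guess the support of $\alpha^\circ$. The rule then improves its estimate by playing arms in that support. On a generic instance, these arms will most likely be needed later in any case.

\emph{Success Phase}: In stage $k$ the rule computes a \emph{plan} $n^{(k)}$ from the current estimate $\hat\theta^{(k)}$. The plan is the least-norm solution of
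\begin{equation}\label{eq:plan}
\min_n\ \ip{\Delta(\hat\theta^{(k)})}{n}\quad\text{s.t.}\quad n\ge p^{(k-1)},\qquad I_b(n;\hat\theta^{(k)})\ge L\ \ \forall b .
\end{equation}
Here $p^{(k-1)}$ is the \emph{quota} of plays already ordered, and the index sets are those of $OPT$ at $\hat\theta^{(k)}$. The rule carries out the plan except for a reserve of $r_k$ plays of each arm. Plays held in reserve can be canceled if the later evidence is favorable.

\emph{Verification Phase}: The rule probes all arms in turn until the test~\eqref{eq:test} is passed.

\begin{algorithm}[ht]
\caption{Second-Order Optimal Algorithm}\label{alg:opt}
\begin{algorithmic}
\State Run Algorithm~\ref{alg:stop} with the following exploration rule
\State // \emph{Warm-up Phase}
\State (W1) For each $u\in\cU$, play $u$ at all nodes for $\ell$ rounds. Let $\tilde\theta$ be the estimate, which lies in $\Theta$ almost surely
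\State (W2) Set $\sigma\gets\sigma(\tilde\theta)$. Play $\sigma$ for $m$ rounds, and probe each arm in the support of $\alpha^\circ(\tilde\theta)$ $m$ times
\State (W3) Reset $\sigma$ to an optimal profile of the current estimate, and play it for $\lceil L^3\rceil$ rounds
\State // \emph{Success Phase}
\State $p^{(0)}\gets0$
\For{$k=1,\dots,J$}
\State Let $\hat\theta^{(k)}$ be the current estimate. Abort unless $\sigma$ is its unique optimal profile
\State Solve~\eqref{eq:plan} for $n^{(k)}$, and set $p^{(k)}\gets\max\{p^{(k-1)},\,n^{(k)}-r_k\one\}$
\State Probe each $a\notin\sigma$ until its total number of plays is at least $\lfloor p^{(k)}_a\rfloor$
\EndFor
\State // \emph{Verification Phase}
\State Repeat: submit $\sigma$, and if it fails, probe each $a\notin\sigma$ once
\end{algorithmic}
\end{algorithm}

The next theorem is our main result. The lemmas that it uses are in Appendix~\ref{app:upper}.

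\begin{theorem}\label{th:upper}
Algorithm~\ref{alg:opt} is regular. For every $\theta\ust\in\Theta$,
\begin{equation}\label{eq:ub1}
R(T)=c\log T+\kappa\sqrt{\log T}+o\big(\sqrt{\log T}\big).
\end{equation}
For every generic $\theta\ust$, and hence for almost every $\theta\ust\in\bR^D$,
\begin{equation}\label{eq:ub2}
|R(T)-c\log T|=O(\log\log T).
\end{equation}
\end{theorem}

\begin{proof}
Theorem~\ref{th:stop} gives regularity, and then Theorem~\ref{th:lower} gives the lower bounds. It remains to prove the upper bounds. The case $E=\{0\}$ is treated at the start of Appendix~\ref{app:regret}, so assume that $E\ne\{0\}$.

Let $\Omega$ be the event~\eqref{eq:good}, for which $\bP(\Omega^c)\le2L^{-10}$. The exploratory phase costs at most $Ct_{\max}$, so its contribution on $\Omega^c$ is $o(1)$. By Lemma~\ref{lem:length}, recovery occurs only on $\Omega^c$. Its expected cost given $\cF_\tau$ is $O(L)$, so it also contributes $o(1)$. By Theorem~\ref{th:stop}, exploitation contributes $O(1)$. Therefore
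\[
R(T)\le\bE[X(\tau)\id_\Omega]+O(1).
\]
Let $t_0$ be the last round of the warm-up, and let $Y:=\sum_{a\in\cA^{(s)}}(N_a(t_0)-p^{(1)}_a)_+$ count the warm-up plays in excess of the first quota. Lemma~\ref{lem:length} gives, for each $1\le k\le J$,
\begin{equation}\label{eq:decomp}
R(T)\le\bE\big[\ip{\Delta}{n^{(k)}}\id_\Omega\big]+Cr_k+C\,\bE[Y\id_\Omega]+O(1).
\end{equation}

For~\eqref{eq:ub1}, take $k=2$. Lemma~\ref{lem:all} bounds the first term by $cL+\kappa\sqrt L+o(\sqrt L)$. Moreover $r_2=o(\sqrt L)$, and Lemma~\ref{lem:est} gives $Y\le Cm=o(\sqrt L)$ on $\Omega$.

For~\eqref{eq:ub2}, take the index $k$ supplied by Lemma~\ref{lem:gen}. That lemma bounds the first term of~\eqref{eq:decomp} by $cL+O(\ell)$, and the remaining terms by $O(\ell)$.
\end{proof}

\begin{corollary}\label{cor}
At every generic instance, $\kappa=0$. For every $\theta\ust\in\Theta$,
\[
c\le\frac{2d\,\Delta_{\max}}{\Delta_{\min}^2}\,|\chi(\cG)|,\qquad \kappa\le2c\sqrt{\log|\cA|},
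\]
where $\chi(\cG)$ is a smallest set of nodes that meets every $\cN_i$.
\end{corollary}

The bound on $c$ corrects the bound $|\chi(\cG)|\Delta_{\max}/\Delta_{\min}$ stated by \citet{singh}. That expression does not change when $\theta\ust$ is multiplied by $s>0$, whereas $c$ is divided by $s$.

\section{Examples}\label{sec:ex}
Let $u_1,u_2$ be the standard basis of $\bR^2$, let $g>0$, and let $\xi_1,\xi_2,\dots$ be independent standard Gaussians.

\emph{A Single User}: Take $N=1$, $\cU=\{u_1,u_2,-u_2\}$ and $\theta\ust=gu_1$. Then $E=\bR u_2$, both constraints read $g^2(\alpha_1+\alpha_2)/2\ge1$, and $c=2/g$. The vectors $v_b$ are $\pm gu_2$, and $\cQ$ is the whole simplex of total mass $c$. Thus $\kappa=c\sqrt2\,\bE|\xi_1|$, and the optimal regret is
\[
\frac2g\log T+\frac{4+o(1)}{g\sqrt\pi}\sqrt{\log T}.
\]
So no regular algorithm satisfies~\eqref{eq:ub2} on every instance, even for a linear bandit with three arms.

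\emph{Friends with Identical Tastes}: Let $\cG$ be complete, $\cU=\{u_1,u_2\}$, and $\theta\ust_i=gu_1$ for all $i$. Then $E$ consists of the second coordinates of the $N$ blocks, and $H(\alpha)$ is $\sum_a\alpha_a$ times the identity. The $v_b$ are orthogonal and have length $g$, and $\cQ$ is again the whole simplex. Hence
\[
c=\frac2g,\qquad \kappa=c\sqrt2\;\bE\max_{i\le N}\xi_i\sim2c\sqrt{\log N}\quad(N\to\infty).
\]
The domination number is $1$ for every $N$, but $\kappa$ is unbounded and asymptotically meets the bound of Corollary~\ref{cor}.

\emph{Consistency Is Not Enough}: Fix $\theta\ust\in\Theta$ with $c>0$. Run Algorithm~\ref{alg:opt} with $L'=L-L^{3/4}$ in place of $L$, leaving UCB unchanged, and abort rather than submit any profile other than $\sigma\ust$. Under any parameter, a suboptimal profile is exploited with probability at most $e^{-L'}$. The regret is then $O(L^4+e^{L^{3/4}})$, so the algorithm is consistent. Under $\theta\ust$, exploitation costs nothing, and the proof of Theorem~\ref{th:upper} gives $R(T)\le cL-cL^{3/4}+O(\sqrt L)$. Thus Theorem~\ref{th:lower} fails for the class of all consistent algorithms.

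\section{Discussion}
We have determined the coefficient of $\sqrt{\log T}$ in the optimal regret of linear bandits with side-observations, and shown that on almost every instance the regret is within $O(\log\log T)$ of $c\log T$. The results are asymptotic for each fixed instance. The constants in the remainders are not uniform in $\theta\ust$, and the schedule of Algorithm~\ref{alg:opt} was chosen for the proof rather than for practical horizons. We have not determined the order of the next term on non-generic instances. We also do not know whether $\kappa$ can be attained without knowledge of $T$.

\appendix
\begin{center}{\Large\textbf{Appendix}}\end{center}

\section{Auxiliary Results used in Proof of Theorem~\ref{th:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
A vector $q$ lies in $\partial F(0)$ if and only if
\begin{equation}\label{eq:subgrad}
\ip{\Delta}{\alpha}\ge c+\ip qy\quad\text{whenever }\alpha\ge0\text{ and }y_b\le I_b(\alpha)-1\text{ for all }b .
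\end{equation}
If $q\in\cQ$, then for every $\alpha\ge0$,
\begin{equation}\label{eq:chain}
\ip{\Delta}{\alpha}\ge\tfrac12\sum_bq_b\|v_b\|^2_{H(\alpha)}\ge\sum_bq_bI_b(\alpha).
\end{equation}
Together with $\sum_bq_b=c$, this gives~\eqref{eq:subgrad}.

Conversely, assume~\eqref{eq:subgrad}. Letting $y_b\to-\infty$ shows that $q\ge0$. The function $\Psi(\alpha):=\ip{\Delta}{\alpha}-\sum_bq_bI_b(\alpha)$ is bounded below by $c-\sum_bq_b$. Taking $\alpha=0$ gives $\sum_bq_b\ge c$, and homogeneity gives $\Psi\ge0$. Hence
\[
0\le\Psi(\alpha\ust)\le c-\sum_bq_b\le0 .
\]
So $\sum_bq_b=c$, and $\alpha\ust$ minimizes $\Psi$ over the orthant. The partial derivatives of $\Psi$ at $\alpha\ust$ are therefore nonnegative. By~\eqref{eq:closed}, these are the remaining inequalities that define $\cQ$.

Finally, if $\alpha\in\cO$, the left side of~\eqref{eq:chain} equals $c$ and the right side is at least $c$. Thus $q_b>0$ forces $\frac12\|v_b\|^2_{H(\alpha)}=I_b(\alpha)=1$. The minimizer in~\eqref{eq:I} is unique, so $v_b(\alpha)=v_b$. The last identity in~\eqref{eq:inv} follows from~\eqref{eq:closed}.
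\end{proof}

The next lemma is the change of measure of \citet{lai}, applied to an alternative whose margin is of order $1/L$.

\begin{lemma}\label{lem:change}
Consider a regular algorithm. Fix $b\in\cB$ and $v\in E$ with $\ip{x_b}{v}=\Delta_b$, and let $\rho=1+1/L$. There is a constant $C$ such that, for large $T$,
\[
\bP\Big(\tfrac{\rho^2}{2}\|v\|^2_{H(\vN(T))}+\rho\ip{v}{S(T)}<L-C\ell\Big)\le C/L^2 .
\]
\end{lemma}

\begin{proof}
Let $\theta':=\theta\ust-\rho v$, and let $\bP'$ be the law of the history under $\theta'$. The Gaussian densities give
\[
\Lambda:=\log\frac{d\bP}{d\bP'}=\tfrac{\rho^2}{2}\|v\|^2_{G(T)}+\rho\ip{v}{S(T)} .
\]
Since $v\in E$, we have $\|v\|_{G(T)}=\|v\|_{H(\vN(T))}$. So $\Lambda$ is the variable in the statement.

Under $\theta\ust-(1+s)v$, the difference between the means of two arms is affine in $s$. It either vanishes identically, or has absolute value at least $s/C$ for all small $s>0$. Hence $\Delta_{\min}(\theta')\ge1/(CL)$. Regularity gives a $k$ such that both $R(T)$ and $R_{\theta'}(T)$ are at most $CL^{2k}$.

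Let $i$ be the node of $b$, and let $A:=\{N_{\sigma\ust_i}(T)>T/2\}$. Since $\ip{x_b}{\theta'}=-\Delta_b/L$, the arm $\sigma\ust_i$ has gap at least $\Delta_b/L$ under $\theta'$. Markov's inequality gives $\bP(A^c)\le CL^{2k}/T$ and $\bP'(A)\le CL^{2k+1}/T$. With $z:=L-(2k+3)\log L$,
\[
\bP(\Lambda<z)\le\bP(A^c)+e^z\,\bP'(A)\le C/L^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:clt}
Consider a regular algorithm and a sequence $T\to\infty$ along which $R(T)\le cL+\kappa\sqrt L$. Then $(\ip{v_b}{S(T)}/\sqrt L)_{b\in\cB_+}$ converges in law to $(\ip{v_b}{Z})_{b\in\cB_+}$.
\end{lemma}

\begin{proof}
By~\eqref{eq:moments}, the vectors $\vN(T)/L$ are tight, and $PS(T)/L\to0$ in probability. Let the random vector $\alpha$ be any subsequential limit in law of $\vN(T)/L$. For each fixed pair $(b,v)$ as in Lemma~\ref{lem:change}, that lemma gives $\frac12\|v\|^2_{H(\alpha)}\ge1$ almost surely. Using a countable dense set of such $v$ for each $b$, we see that $\alpha$ is almost surely feasible for $OPT$. Fatou's lemma gives $\bE\ip{\Delta}{\alpha}\le c$. Hence $\alpha\in\cO$ almost surely.

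Fix a linear combination $w$ of the vectors $v_b$, $b\in\cB_+$. By~\eqref{eq:inv}, $\|w\|^2_{H(\alpha)}$ takes a single value $\varsigma^2$ on $\cO$. Put
\[
W_t:=\ip{w}{S(t)}/\sqrt L,\qquad V_t:=\|w\|^2_{H(\vN(t))}/L .
\]
The first paragraph shows that $V_T\to\varsigma^2$ in probability.

The process $V_t$ is predictable and nondecreasing, so $\nu:=\max\{t\le T:V_t\le\varsigma^2+1\}$ is a stopping time, and $\bP(\nu=T)\to1$. Given $\cF_{t-1}$, the increment of $W_t$ is a centered Gaussian with variance $V_t-V_{t-1}$. Thus $\exp(\mathrm iW_{t\wedge\nu}+V_{t\wedge\nu}/2)$ is a bounded martingale, and $\bE\exp(\mathrm iW_\nu+V_\nu/2)=1$. Bounded convergence gives $\bE\exp(\mathrm iW_T)\to e^{-\varsigma^2/2}$. Since $w$ was arbitrary, the joint characteristic functions converge.
\end{proof}

\section{Proof of Theorem~\ref{th:stop}}\label{app:stop}

\begin{lemma}\label{lem:conc}
Let $\delta\in(0,1)$. With probability at least $1-\delta$, for all $t\le t_{\max}$ by which every arm has been played,
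\[
\tfrac12\|e(t)\|^2_{G(t)}\le\Big(1+\frac1L\Big)\Big(\log\frac1\delta+\frac D2\log(1+Lt_{\max})\Big).
\]
\end{lemma}

\begin{proof}
List the observations one at a time. Theorem~1 of \citet{ayps} states that for fixed $V\succ0$, with probability at least $1-\delta$, for all $t$,
\[
\|S(t)\|^2_{(G(t)+V)^{-1}}\le2\log\frac1\delta+\log\frac{\det(G(t)+V)}{\det V}.
\]
Take $V=M/L$. In the stated range, $M\preceq G(t)\preceq t_{\max}M$. So $G(t)+V\preceq(1+1/L)G(t)$, and the ratio of determinants is at most $(1+Lt_{\max})^D$. Finally, $\|e(t)\|_{G(t)}=\|S(t)\|_{G(t)^{-1}}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:stop}]
Take $\delta=1/T$ in Lemma~\ref{lem:conc}. On the resulting event, a profile $\sigma$ that passes in round $t$ satisfies
\[
\ip{x_b^\sigma}{\theta\ust}\ge\ip{x_b^\sigma}{\hat\theta(t)}-\sqrt{2\beta}\,\|x_b^\sigma\|_{G(t)^{-1}}>0\qquad\forall b\notin\sigma,
\]
and so is optimal. Exploitation therefore costs at most $N\Delta_{\max}$ in expectation. Exploration costs at most $N\Delta_{\max}t_{\max}$.

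By Theorem~7.1 of \citet{book}, UCB with confidence parameter $1/T^2$ has regret at most $\sum_{a:\Delta_a>0}(3\Delta_a+16\log T/\Delta_a)$ over $T$ rounds of a bandit with $1$-subgaussian noise. Apply this at each node, conditionally on $\cF_\tau$, and add the three bounds. The gaps are bounded on bounded sets of parameters, so the algorithm is regular with $k=4$.
\end{proof}

\section{Auxiliary Results used in Proof of Theorem~\ref{th:upper}}\label{app:upper}

\subsection{Preliminary Results}
Sets and maps defined by first-order formulas in polynomial inequalities are semialgebraic, by the Tarski--Seidenberg theorem. This covers the feasible set of $OPT$, the distance to $\cO$, and the map $\alpha^\circ$, which we extend by zero on the optimal arms. We use three further standard facts.
\begin{enumerate}
\item[(F1)] If $f,g$ are continuous semialgebraic functions on a compact semialgebraic set, and $g$ vanishes wherever $f$ does, then $|g|\le C|f|^\gamma$ for some $C,\gamma>0$ \citep[Corollary~2.6.7]{bcr}.
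\item[(F2)] Given finitely many semialgebraic subsets of $\bR^D$ and a semialgebraic map on one of them, $\bR^D$ has a finite partition into semialgebraic cells such that each given set is a union of cells, and the map is twice continuously differentiable on each cell of its domain. Each cell is open or has dimension less than $D$ \citep[Section~4]{dm}.
\item[(F3)] A finite convex function $F$ on a Euclidean space satisfies $F(y)=F(0)+\max_{q\in\partial F(0)}\ip qy+o(\|y\|)$ as $y\to0$ \citep[Chapter~D]{hul}.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
Apply (F2) to the map $\alpha^\circ$ on $\Theta$, and to the finitely many sets on which $\sigma(\theta)$ and the support of $\alpha^\circ(\theta)$ take given values. The complement of $\Theta$ has empty interior, so every open cell lies in $\Theta$. Every point of an open cell is then generic.
\end{proof}

\begin{lemma}\label{lem:holder}
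For each $\theta\ust\in\Theta$ there is $\gamma>0$ such that $\operatorname{dist}(\alpha^\circ(\theta),\cO)\le C\|\theta-\theta\ust\|^\gamma$ for all $\theta$ near $\theta\ust$.
\end{lemma}

\begin{proof}
Let $s:=\|\theta-\theta\ust\|$ be small. Then $\sigma(\theta)=\sigma\ust$ and $\Delta_a(\theta)/\Delta_a=1+O(s)$ for $a\in\cA^{(s)}$. By~\eqref{eq:scale}, $(1+Cs)\alpha^\circ$ is feasible at $\theta$, so $c(\theta)\le c+O(s)$. In the same way, $(1+Cs)\alpha^\circ(\theta)$ is feasible at $\theta\ust$, and its cost there is at most $c+O(s)$. Now apply (F1), with $f(\alpha)=\ip{\Delta}{\alpha}-c$ and $g(\alpha)=\operatorname{dist}(\alpha,\cO)$, on the set of feasible allocations of cost at most $c+1$.
\end{proof}

Let $\Omega$ be the event that
\begin{equation}\label{eq:good}
\begin{aligned}
\|e(t)\|^2_{G(t)}&\le C\ell&&\text{for all }|\cU|\ell\le t\le t_{\max},\\
\|S(t)-S(s)\|^2&\le C(t-s)\ell&&\text{for all }0\le s<t\le t_{\max}.
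\end{aligned}
\end{equation}
For a large enough $C$ and all large $T$, we have $\bP(\Omega^c)\le2L^{-10}$. The first line is Lemma~\ref{lem:conc} with $\delta=L^{-10}$. For the second, each coordinate of $S(t)-S(s)$ is subgaussian with variance proxy $O(t-s)$, and we take a union bound over at most $Dt_{\max}^2$ choices.

\subsection{Regret Analysis of Algorithm~\ref{alg:opt}}\label{app:regret}
Fix $\theta\ust\in\Theta$ and let $T$ be large. Let $t_k$ be the last round of stage $k$, so that $\hat\theta^{(k)}=\hat\theta(t_{k-1})$. Put
\[
\zeta:=\ell^{-4},\qquad \epsilon_0:=\sqrt{\ell/m},\qquad \epsilon:=\sqrt{\ell/L}.
\]
Thus $r_1=\zeta L$. The schedule was chosen so that, for every $\gamma>0$,
\begin{equation}\label{eq:scales}
m=o(L^\gamma),\quad \epsilon_0^\gamma=o(\zeta),\quad \sqrt{r_1\ell}=o(r_2),\quad \zeta\epsilon L=o(\sqrt L),\quad r_k\ge\ell/2\ \ (k\le J).
\end{equation}

\emph{The Warm-up.} Step (W2) adds to $G$ at least $m$ times the sum of the matrices $M_a$ over $\sigma(\tilde\theta)$ and the support of $\alpha^\circ(\tilde\theta)$. This sum is positive definite by~\eqref{eq:span}, applied at $\tilde\theta$, and it has finitely many possible values. So $\lambda_{\min}(G(t))\ge m/C$ from then on, and on $\Omega$,
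\begin{equation}\label{eq:pilot}
\|e(t)\|\le C\epsilon_0\quad\text{from the end of (W2) until round }t_{\max}.
\end{equation}
Hence, on $\Omega$, step (W3) selects $\sigma\ust$ and the rule never aborts. All later estimates of the gaps of suboptimal arms lie in $[1/C,C]$.

The estimate $\tilde\theta$ is Gaussian with mean $\theta\ust$ and covariance $(\ell M)^{-1}$. For any fixed neighborhood $\mathcal W$ of $\theta\ust$, it follows that
\begin{equation}\label{eq:guess}
m\,\bP(\tilde\theta\notin\mathcal W)\le Cme^{-\ell/C}=o(1).
\end{equation}

Suppose that $E=\{0\}$. Step (W1) costs $O(\ell)$. Step (W2) is free when $\sigma(\tilde\theta)=\sigma\ust$, so its expected cost is $o(1)$ by~\eqref{eq:guess}. On $\Omega$ all plans are zero, and $\sigma\ust$ passes at once, because $G(t_0)\succeq L^3M_\star\succ0$. The event $\Omega^c$ and the last two phases of Algorithm~\ref{alg:stop} contribute $O(1)$, as in the proof of Theorem~\ref{th:upper}. Thus $R(T)=O(\ell)$. From now on, $E\ne\{0\}$.

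\medskip
\emph{Estimates on $\Omega$.} By construction, for $k\ge1$ and $a\in\cA^{(s)}$,
\begin{equation}\label{eq:counts}
n^{(k)}-r_k\one\le p^{(k)}\le n^{(k)},\qquad N_a(t_k)=\max\{N_a(t_0),\lfloor p_a^{(k)}\rfloor\}.
\end{equation}
Also $n^{(1)}=L\alpha^\circ(\hat\theta^{(1)})$. Let $\bar\alpha$ be the point of $\cO$ nearest to $\alpha^\circ(\hat\theta^{(1)})$, and let $\omega:=\zeta/(2\max_{\alpha\in\cO}\|\alpha\|_\infty)$.

\begin{lemma}\label{lem:est}
The following hold on $\Omega$.
\begin{enumerate}
\item[(i)] $\|\vN(t_0)\|\le Cm$ and $\|PS(t_0)\|\le C\sqrt{m\ell}$.
\item[(ii)] $L(\bar\alpha-2\zeta\one)\le p^{(1)}\le(1-\omega)L\bar\alpha$ and $\vN(t_1)=L\bar\alpha+O(\zeta L)$.
\item[(iii)] For $t_1\le s\le t\le t_1+L$,
\[
\|e(t)\|\le C\epsilon,\qquad \|P^\perp e(t)\|\le C\epsilon/L,\qquad L\|e(t)-e(s)\|\le C\sqrt{(t-s)\ell}.
\]
\item[(iv)] For $t_1\le t\le t_1+L$, $\;PS(t)=H(\vN(t))Pe(t)+O(1)$.
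\end{enumerate}
Parts (i) and (ii) use the inequalities~\eqref{eq:good} only up to round $t_0$.
\end{lemma}

\begin{proof}
(i) Steps (W1) and (W2) last $O(m)$ rounds. Step (W3) plays $\sigma\ust$, and so changes neither $\vN$ nor $PS$.

(ii) Lemma~\ref{lem:holder},~\eqref{eq:pilot} and~\eqref{eq:scales} give $\|n^{(1)}-L\bar\alpha\|_\infty\le\zeta L/2$. Now use $p^{(1)}=(n^{(1)}-\zeta L\one)_+$ and $(\bar\alpha-\zeta\one/2)_+\le(1-\omega)\bar\alpha$. The claim about $\vN(t_1)$ follows from~\eqref{eq:counts} and (i). In particular $t_1=L^3+O(L)$, so $t_1+L<t_{\max}$.

(iii) By~\eqref{eq:span} and the compactness of $\cO$, the least eigenvalue of $M_\star+\sum_a\bar\alpha_aM_a$ is at least $1/C$. With (ii) and step (W3), this gives $\lambda_{\min}(G(t))\ge L/C$. We also have $G(t)\succeq L^3M_\star\succeq L^3P^\perp/C$. The first two bounds now follow from~\eqref{eq:good}. For the third, write
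\[
e(t)-e(s)=G(t)^{-1}\big[S(t)-S(s)-(G(t)-G(s))e(s)\big].
\]
The bracket has norm at most $C\sqrt{(t-s)\ell}+C(t-s)\epsilon$. Since $t-s\le L$, we have $(t-s)\epsilon\le\sqrt{(t-s)\ell}$.

(iv) We have $PM_a=0$ for $a\in\sigma\ust$. Hence
\[
PS(t)=PG(t)e(t)=H(\vN(t))Pe(t)+\sum_{a\in\cA^{(s)}}N_a(t)PM_aP^\perp e(t).
\]
The last sum is $O(1)$ by (iii), because $\|\vN(t)\|\le CL$.
\end{proof}

\begin{lemma}\label{lem:length}
On $\Omega$, the exploratory phase ends with $\sigma\ust$ passing the test, and $\|n^{(2)}-p^{(1)}\|\le Cr_1$. Moreover, for all $1\le k\le J$,
\[
\tau-t_k\le Cr_k,\qquad X(\tau)\le\ip{\Delta}{n^{(k)}}+C(r_k+Y).
\]
\end{lemma}

\begin{proof}
Let $\theta$ be any estimate formed after the warm-up, and let $z\ge0$. By~\eqref{eq:counts}, $p^{(k)}+(r_k+z)\one\ge n^{(k)}+z\one$. Monotonicity, superadditivity and~\eqref{eq:scale} give
\begin{equation}\label{eq:repair}
I_b\big(p^{(k)}+(r_k+z)\one;\theta\big)\ge L-CL\|\theta-\hat\theta^{(k)}\|+z/C\qquad\forall b\in\cB .
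\end{equation}

\emph{Success phase.} Let $1\le k<J$ and $\delta_k:=L\|\hat\theta^{(k+1)}-\hat\theta^{(k)}\|$. By~\eqref{eq:repair}, the vector $p^{(k)}+(r_k+C\delta_k)\one$ is feasible in stage $k+1$. The plan $n^{(k+1)}$ dominates $p^{(k)}$, and its estimated cost is at most that of this vector. Since the estimated gaps lie in $[1/C,C]$,
\begin{equation}\label{eq:rec}
\|n^{(k+1)}-p^{(k)}\|_1\le C(r_k+\delta_k),\qquad t_{k+1}-t_k\le C(r_k+\delta_k).
\end{equation}
The second bound follows from the first and~\eqref{eq:counts}, because rounding adds at most $|\cA|$ probes.

By~\eqref{eq:pilot}, $\delta_1\le CL\epsilon_0=o(r_1)$. This gives the bound on $n^{(2)}-p^{(1)}$, and $t_2-t_1\le Cr_1$. By Lemma~\ref{lem:est}(iii), $\delta_2\le C\sqrt{r_1\ell}=o(r_2)$, so $t_3-t_2\le Cr_2$.

Now let $k\ge3$, and suppose that $t_j-t_{j-1}\le Ar_{j-1}$ for all $2\le j\le k$, where $A$ is a constant. Then $t_k-t_1=o(L)$, so Lemma~\ref{lem:est}(iii) applies. Since $r_{k-1}=2r_k$ and $\ell\le2r_k$, it gives $\delta_k\le C\sqrt A\,r_k$. By~\eqref{eq:rec},
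\[
t_{k+1}-t_k\le C(1+\sqrt A)\,r_k,
\]
with $C$ independent of $A$ and $k$. For a large enough $A$, the right side is at most $Ar_k$. Induction and summation give $t_J-t_k\le Cr_k$ for all $k$, and $t_J-t_{J-1}\le C\ell$.

\emph{Verification phase.} Let $A'$ be a large integer. Suppose that the rule completes $A'\ell$ sweeps through the arms, ending in round $t$. Then $t-t_{J-1}\le CA'\ell$ and $\vN(t)\ge p^{(J)}+(r_J+(A'-2)\ell)\one$. By~\eqref{eq:repair} and Lemma~\ref{lem:est}(iii),
\[
I_b(\vN(t);\hat\theta(t))\ge L-C\sqrt{A'}\,\ell+(A'-2)\ell/C\ge\beta+\ell
\]
for a large enough constant $A'$. Write $H=H(\vN(t))$ and $\hat\Delta_b=\ip{x_b}{\hat\theta(t)}$. By~\eqref{eq:closed},
\[
\|Px_b\|_{H^{-1}}\le\hat\Delta_b/\sqrt{2(\beta+\ell)}.
\]
This also holds for $b\in\cA^{(s)}\setminus\cB$, where the left side is zero.

To pass from $H$ to $G(t)$, let $G':=\sum_{a\in\cA^{(s)}}N_a(t)M_a\preceq G(t)$, which has norm $O(L)$. If $\|w\|_{G(t)}\le1$, then $\|P^\perp w\|\le CL^{-3/2}$, and
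\[
\|Pw\|_H\le\|w\|_{G'}+\|P^\perp w\|_{G'}\le1+C/L .
\]
Taking the supremum of $\ip{x_b}{w}$ over such $w$ gives
\[
\|x_b\|_{G(t)^{-1}}\le\Big(1+\frac CL\Big)\|Px_b\|_{H^{-1}}+CL^{-3/2}\le\frac{(1+O(1/L))\,\hat\Delta_b}{\sqrt{2(\beta+\ell)}}<\frac{\hat\Delta_b}{\sqrt{2\beta}} .
\]
The last step uses $\beta=O(L)$ and $\ell\to\infty$. So the test is passed within $A'\ell$ sweeps, before round $t_{\max}$. Since $\ell\le2r_k$, we get $\tau-t_k\le Cr_k$.

Finally, $p^{(1)}\le p^{(k)}\le n^{(k)}$ and~\eqref{eq:counts} give $N_a(t_k)\le n^{(k)}_a+(N_a(t_0)-p_a^{(1)})_+$. Each later round costs at most $\Delta_{\max}$, which proves the bound on $X(\tau)$.
\end{proof}

\medskip
\emph{Regret Analysis on Arbitrary Instances.}

\begin{lemma}\label{lem:all}
We have $\bE[\ip{\Delta}{n^{(2)}}\id_\Omega]\le cL+\kappa\sqrt L+o(\sqrt L)$.
\end{lemma}

\begin{proof}
We first work on $\Omega$, and compare $n^{(2)}$ with a plan that uses the true costs. Write $e=e(t_1)$, and for $b\in\cB$ let
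\begin{equation}\label{eq:y}
y_b:=\big(\Delta_b/\Delta_b(\hat\theta^{(2)})\big)^2-1=-2\ip{x_b}{e}/\Delta_b+O(\|e\|^2).
\end{equation}
Then $\|y\|/\omega\le C\epsilon/\zeta=o(1)$. Let $\alpha'$ attain the minimum that defines $F(y/\omega)$, so that $\|\alpha'\|\le C$. Put
\[
\tilde n:=L\big((1-\omega)\bar\alpha+\omega\alpha'\big).
\]
Lemma~\ref{lem:est}(ii) gives $\tilde n\ge p^{(1)}$. Concavity gives $I_b(\tilde n)\ge L(1+y_b)$, which by~\eqref{eq:scale} means that $I_b(\tilde n;\hat\theta^{(2)})\ge L$. So $\tilde n$ is feasible in stage $2$, and its estimated cost is at least that of $n^{(2)}$.

Both plans are within $O(\zeta L)$ of $L\bar\alpha$, by Lemmas~\ref{lem:est} and~\ref{lem:length}. The estimated gaps are within $O(\epsilon)$ of the true gaps. Therefore
\begin{align}
\ip{\Delta}{n^{(2)}}&\le\ip{\Delta}{\tilde n}+\ip{\Delta-\Delta(\hat\theta^{(2)})}{n^{(2)}-\tilde n}\notag\\
&\le cL+L\omega\big(F(y/\omega)-c\big)+C\zeta\epsilon L\notag\\
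&\le cL+L\max_{q\in\cQ}\ip qy+o(1)\,L\|y\|+o(\sqrt L).\label{eq:cost2}
\end{align}
The last line uses (F3) and Lemma~\ref{lem:dual}.

Next let $Z_1:=P(S(t_1)-S(t_0))$. The four parts of Lemma~\ref{lem:est} together give
\[
LH(\bar\alpha)Pe=Z_1+O(\zeta\epsilon L+\sqrt{m\ell})=Z_1+o(\sqrt L).
\]
Since $H(\alpha)^{-1}$ is bounded on $\cO$, it follows that $L\|y\|\le CL\|e\|\le C\|Z_1\|+o(\sqrt L)$. For $b\in\cB_+$, equations~\eqref{eq:y} and~\eqref{eq:inv} give
\[
Ly_b=-\ip{v_b}{LH(\bar\alpha)Pe}+O(\ell)=-\ip{v_b}{Z_1}+o(\sqrt L).
\]
Substituting into~\eqref{eq:cost2}, we find that on $\Omega$,
\begin{equation}\label{eq:path}
\ip{\Delta}{n^{(2)}}\le cL+h(-Z_1)+o(1)\|Z_1\|+o(\sqrt L).
\end{equation}

Let $\Omega_0\supseteq\Omega$ be the event that~\eqref{eq:good} holds up to round $t_0$. This event, the point $\bar\alpha$ and all the plays of stage $1$ are determined by $\cF_{t_0}$. On $\Omega_0$, given $\cF_{t_0}$, the vector $Z_1$ is therefore a centered Gaussian with covariance
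\[
H(\vN(t_1)-\vN(t_0))\preceq H(p^{(1)})\preceq LH(\bar\alpha).
\]
Add an independent centered Gaussian that raises the covariance to $LH(\bar\alpha)$. Jensen's inequality, and the fact that $\kappa$ is the same for all points of $\cO$, give
\[
\bE[h(-Z_1)\mid\cF_{t_0}]\le\kappa\sqrt L,\qquad \bE[\|Z_1\|^2\mid\cF_{t_0}]\le CL\qquad\text{on }\Omega_0 .
\]
By Cauchy--Schwarz, $\bE[|h(-Z_1)|\id_{\Omega_0\setminus\Omega}]=o(1)$. Taking the expectation of~\eqref{eq:path} over $\Omega$ completes the proof.
\end{proof}

\medskip
\emph{Regret Analysis on Generic Instances.}

\begin{lemma}\label{lem:gen}
If $\theta\ust$ is generic, then $\bE[Y\id_\Omega]=O(\ell)$. Moreover, there is a deterministic index $k\le J$ such that $r_k=O(\ell)$ and $\bE[\ip{\Delta}{n^{(k)}}\id_\Omega]\le cL+O(\ell)$.
\end{lemma}

\begin{proof}
Let $\mathcal W$ be a ball around $\theta\ust$ on which the optimal profile and the support of $\alpha^\circ(\theta)$ are constant, and on which $\alpha^\circ$ has bounded first and second derivatives. On $\Omega$, all the estimates $\hat\theta^{(j)}$ lie in $\mathcal W$.

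Suppose that $\Omega$ holds and $\tilde\theta\in\mathcal W$. Every arm in the support of $\alpha^\circ$ has $p_a^{(1)}\ge L/C\ge N_a(t_0)$. Every other suboptimal arm has $N_a(t_0)=\ell$. Thus $Y\le C\ell$. On the rest of $\Omega$ we have $Y\le Cm$. The first claim follows from~\eqref{eq:guess}.

Let $A\ge2$ be a large constant, and let $k\le J$ be the last index with $r_k\ge A\ell$. For large $T$ we have $k\ge3$ and $r_k<2A\ell$. We claim that on $\Omega$,
\begin{equation}\label{eq:free}
n^{(j)}=L\alpha^\circ(\hat\theta^{(j)})\qquad\text{for all }j\le k .
\end{equation}
We first check that
\begin{equation}\label{eq:drift}
L\|\alpha^\circ(\hat\theta^{(j)})-\alpha^\circ(\hat\theta^{(i)})\|_\infty\le r_i\qquad\text{for }1\le i<j\le k .
\end{equation}
For $i=1$, the left side is at most $CL\epsilon_0=o(r_1)$. For $i\ge2$, Lemmas~\ref{lem:est}(iii) and~\ref{lem:length} bound it by $C\sqrt{r_{i-1}\ell}$. This is $o(r_2)$ if $i=2$. If $i\ge3$, it is at most $C\sqrt{2/A}\,r_i$, which is at most $r_i$ for large $A$.

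Now~\eqref{eq:free} holds for $j=1$. If it holds for all indices below $j$, then~\eqref{eq:drift} gives
\[
L\alpha^\circ(\hat\theta^{(j)})\ge\max_{i<j}\,(n^{(i)}-r_i\one)_+=p^{(j-1)} .
\]
So the least-norm solution of~\eqref{eq:plan} without the quota constraint satisfies that constraint. It is then also the least-norm solution with the constraint, and~\eqref{eq:free} follows by induction.

Let $t=t_{k-1}$ and $e=e(t)$. By~\eqref{eq:free},~\eqref{eq:counts} and Lemma~\ref{lem:est},
\[
\vN(t)=L\alpha^\circ+O(\epsilon L+r_{k-1}+m)=L\alpha^\circ+O(\epsilon L).
\]
Since $\epsilon^2L=\ell$, parts (iii) and (iv) of Lemma~\ref{lem:est} give
\[
Le=H(\alpha^\circ)^{-1}PS(t)+O(\ell).
\]
Let $g$ be the gradient at $\theta\ust$ of the map $\theta\mapsto\ip{\Delta}{\alpha^\circ(\theta)}$, in which $\Delta$ is held at its true value. Let $w:=H(\alpha^\circ)^{-1}Pg$, a deterministic vector. Taylor's theorem gives, on $\Omega$,
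\[
\ip{\Delta}{n^{(k)}}=cL+L\ip ge+O(\ell)=cL+\ip{w}{S(t_{k-1})}+O(\ell).
\]

It remains to show that the middle term has a negligible mean. Let $\nu$ be $t_{k-1}$ if stage $k-1$ is completed, and $\tau$ otherwise. This is a stopping time bounded by $t_{\max}$, so $\bE S(\nu)=0$ and $\bE\|S(\nu)\|^2\le Ct_{\max}$. Hence
\[
\big|\bE[\ip{w}{S(\nu)}\id_\Omega]\big|=\big|\bE[\ip{w}{S(\nu)}\id_{\Omega^c}]\big|\le C\sqrt{t_{\max}\,\bP(\Omega^c)}=o(1).\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}
At a generic instance both~\eqref{eq:ub1} and~\eqref{eq:ub2} hold, which forces $\kappa=0$. The two bounds are trivial when $E=\{0\}$, so assume otherwise.

By \citet{kw}, there is a probability vector $\pi$ on $\cU$ such that
\[
\ip uw^2\le d\sum_{u'\in\cU}\pi_{u'}\ip{u'}{w}^2\qquad\forall u\in\cU,\ w\in\bR^d .
\]
Give weight $\alpha_{(j,u')}=2d\pi_{u'}/\Delta_{\min}^2$ to each suboptimal arm at a node $j\in\chi(\cG)$, and weight zero to the others. The cost of $\alpha$ is at most the stated bound.

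To check feasibility, let $b=(i,u)\in\cB$, and let $v\in E$ satisfy $\ip{x_b}{v}=\Delta_b$. Let $w$ be block $i$ of $v$, and choose $j\in\chi(\cG)\cap\cN_i$. The vector $w$ is orthogonal to the optimal contexts of both $i$ and $j$. So $\ip uw=-\Delta_b$, and
\[
\tfrac12\|v\|^2_{H(\alpha)}\ge\frac{d}{\Delta_{\min}^2}\sum_{u'\in\cU}\pi_{u'}\ip{u'}{w}^2\ge\frac{\Delta_b^2}{\Delta_{\min}^2}\ge1 .
\]

Finally, for $b\in\cB_+$, the variable $\ip{v_b}{Z}$ is a centered Gaussian with variance $2I_b(\alpha\ust)=2$. Since $\sum_bq_b=c$ on $\cQ$, the usual bound on a maximum of Gaussians gives
\[
\kappa\le c\,\bE\max_{b\in\cB_+}\ip{v_b}{Z}\le2c\sqrt{\log|\cB_+|}\le2c\sqrt{\log|\cA|}.\qquad\qed
\]

\end{document}
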